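# The Gradient Set Governs the Deterministic Complexity of Approximate Stationarities of Lipschitzians

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomized algorithms find a Goldstein approximate stationary point of a Lipschitz function with a number of oracle calls independent of the dimension $d$. Tian and So proved that deterministic algorithms need $\Omega(d)$ calls, and this was recently raised to an exponential bound. These results concern the class of all Lipschitz functions on a Euclidean space. We prove a lower bound for every subclass obtained by prescribing a set $S$ of admissible gradients, under every norm, and we complement it with algorithms. For symmetric sets in Euclidean spaces, dimension-free deterministic algorithms exist at all accuracies if and only if the sets are uniformly totally bounded. Otherwise, piecewise linear functions with three nonzero slopes already rule them out. For symmetric convex $S$ and any norm, the complexity is the square root of a packing number, up to a constant change in accuracy and polynomial factors. For example, it is $d^{\Theta(1/\varepsilon^2)}$ at Euclidean accuracy $\varepsilon$ when the gradients lie in the $\ell_1$ ball.

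**Keywords** Goldstein stationarity · Oracle complexity · Deterministic algorithms · Metric entropy · Lower bounds

**Mathematics Subject Classification (2020)** 68Q25 · 90C60 · 90C56 · 41A46

## 1 Introduction

Nonsmooth nonconvex models usually come with more information than a Lipschitz constant. The gradients may be sparse, may concentrate near a subspace, or may take finitely many known values. Since the dimension-free methods for general Lipschitz functions are randomized, it is natural to ask how much information of this kind makes randomization unnecessary.

We study the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Following Goldstein [7], a point $x$ is $(\varepsilon,\delta)$-*Goldstein approximately stationary* (GAS) if some convex combination of subgradients taken within distance $\delta$ of $x$ has norm at most $\varepsilon$. Zhang et al. [18] gave a randomized method that finds such a point with $\widetilde O(\Delta L^2\varepsilon^{-3}\delta^{-1})$ oracle calls.

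Tian and So [16, Theorem 1] showed that deterministic algorithms need $\Omega(d)$ calls, even if each call reveals $f$ near the queried point. Kornowski [10] and Ding and Yuan [5] improved this to $(L/\varepsilon)^{\Omega(d)}$. The explicit bound in [5] is

$$\Big\lfloor\Big(\frac{L-\varepsilon}{2\varepsilon}\Big)^{(d-2)/2}\Big\rfloor\qquad\text{for }\varepsilon<L/3,\ \ \delta<\Delta/L. \tag{1}$$

In all these results the adversary chooses gradients freely from a Euclidean ball. They do not apply when the algorithm is promised that $\nabla f\in S$ for a smaller set $S$, and they do not identify the promises that remove the obstruction.

### 1.1 Our Results and Techniques

Theorem 1 is a lower bound for an arbitrary compact set $S\ni0$ and an arbitrary norm. The set need not be convex or symmetric, and it may be finite. The bound is $\sqrt{2M}$, where $M$ counts the halfspaces needed to contain certain caps of $S$. Proposition 1 gives converses for symmetric sets and for convex bodies. Theorem 2 then locates the boundary of the phenomenon found in [16]:

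> *A bounded family of symmetric gradient sets in Euclidean spaces admits dimension-free deterministic algorithms at all accuracies if and only if it is uniformly totally bounded.*

Theorem 3 is quantitative. Up to a constant change in $\varepsilon$ and polynomial factors, it says:

> *For every norm and every symmetric convex gradient set, the deterministic complexity is the square root of the number of directions that the gradients can tell apart at accuracy $\varepsilon$.*

The table lists some consequences for $L=1$ and fixed $\delta<\Delta$.

| Gradient set | Norm | Deterministic complexity |
|---|---|---|
| dual unit ball | any | at least $(2d)^{-1/2}(1/\varepsilon-1)^{(d-1)/2}$ for $\varepsilon<1/2$ |
| $\ell_p$ ball, $1\le p<2$ | $\ell_2$ | $d^{\Theta(\varepsilon^{-2p/(2-p)})}$ for small fixed $\varepsilon$ |
| $\{0,\pm e_1,\dots,\pm e_d\}$ | $\ell_2$ | $2^{\Theta(\min\{d,\varepsilon^{-2}\})}$, up to a factor polynomial in $d$ |
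| $\{0,\pm e_1,\dots,\pm e_d\}$ | $\ell_\infty$ | at least $2^{d/2}$ for every $\varepsilon<1$ |

The first row exceeds (1) by a factor exponential in $d$.

Our lower bound builds on two ideas of [10, 5]: counting the pairwise differences of the queries, and gluing the oracle answers by a minimum of convex branches whose slopes lie in a cap. The gluing resembles McShane's extension formula [12]. The resisting oracles in [16, 10, 5] report the same function value at every query, and for general $S$ such an oracle can be defeated in two calls (Section 3.2). We instead report a bounded, strictly increasing function of one linear form. Each pair of queries can then be reconciled with a single extra slope from $S$, without using any geometric property of $S$.

The upper bound in Theorem 3 comes from a sieve that tests directions through pairs of queries, in the spirit of the baby-step giant-step method [15]. A decrease between two queried points need not improve on the current iterate. To overcome this, the sieve carries a well-separated set of low points through a sequence of doubling scales. Each query either adds a low point or eliminates many candidate directions.

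### 1.2 Related Work

*Randomized Algorithms.* The method of [18] uses a nonstandard oracle. Davis et al. [4] and Tian et al. [17] obtained dimension-free rates with ordinary gradients. These rates apply to every Euclidean class considered here.

*Deterministic Lower Bounds.* Linear bounds for first-order oracles were proved independently of [16] in [11, 8]. Jordan et al. [8] asked whether polynomial dependence on $d$ is achievable, and [10, 5] answered this negatively for the full Lipschitz class. Ding and Yuan [6] extended the exponential bound to constrained problems, where the restriction is on the domain rather than on the gradients.

*Deterministic Algorithms.* Dimension-free rates are known under a bound on smoothness [11, 8] or on a nonconvexity modulus [9], and at the coarse accuracies $\varepsilon>L/\sqrt2$ [5]. For general accuracies, [5, Theorem 2.3] gives a value-only algorithm with $O\big(\frac{\Delta}{\varepsilon\delta}(1+4L/\varepsilon)^d\big)$ calls when $\delta<\Delta/L$.

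*Notation.* We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $\mathbb B$, and put $\mathbb B_\delta(x):=x+\delta\mathbb B$. The dual norm is $\|\cdot\|_*$, with unit ball $\mathbb B_*$. We write $e_i$ for the coordinate vectors, $[T]:=\{1,\dots,T\}$, and $\#X$ for cardinality. A set $S$ is *symmetric* if $S=-S$. A set is *$r$-separated* if its distinct points are at distance greater than $r$. A maximal $r$-separated subset is an $r$-net, and in the unit ball of an $m$-dimensional normed space it has at most $(1+2/r)^m$ points.

*Organization.* Section 2 fixes the model. Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Generalized Differentiation Theory

**Definition 1 (Subdifferentials)** For Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_n)$ along sequences of differentiability points $x_n\to x$. The Goldstein subdifferential is $\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$.

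**Fact 1 ([3, 7])** *Let $f$ be Lipschitz.*

- (a) *The sets $\partial f(x)$ and $\partial_\delta f(x)$ are nonempty, convex and compact.*
- (b) *If $K$ is closed and $\nabla f\in K$ almost everywhere near $x$, then $\partial f(x)=\operatorname{conv}(K\cap\partial f(x))$.*
- (c) *For all $x,y$, there are $z\in[x,y]$ and $s\in\partial f(z)$ with $f(x)-f(y)=\langle s,x-y\rangle$.*

Part (b) holds because the sequences in Definition 1 may be required to avoid any given null set [3, Theorem 2.5.1]. Part (c) is Lebourg's mean value theorem [3, Theorem 2.3.7].

### 2.2 Approximate Stationarity Concepts

**Definition 2 (GAS)** A point $x$ is $(\varepsilon,\delta)$-GAS for $f$ if $\partial_\delta f(x)$ contains a vector $s$ with $\|s\|_*\le\varepsilon$.

For a nonempty compact convex set $D$, the minimax theorem gives

$$\min_{s\in D}\|s\|_*=\max_{w\in\mathbb B}\min_{s\in D}\langle s,w\rangle. \tag{2}$$

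Hence $x$ fails to be $(\varepsilon,\delta)$-GAS exactly when some $w\in\mathbb B$ satisfies $\langle s,w\rangle>\varepsilon$ for all $s\in\partial_\delta f(x)$. We call such a $w$ a *witness* at $x$. By Fact 1(c), a witness satisfies

$$f(y-tw)\le f(y)-\varepsilon t\qquad\text{whenever } t\ge0\text{ and } y,\ y-tw\in\mathbb B_\delta(x). \tag{3}$$

### 2.3 Settings

*Function Class.* A *gradient set* is a compact set $S\subseteq\mathbb R^d$ with $0\in S$ and $L:=\max_{s\in S}\|s\|_*>0$. Define

$$\mathcal F(S,\Delta):=\{f:\mathbb R^d\to\mathbb R\text{ Lipschitz}:\ \nabla f\in S\text{ a.e.},\ f(0)-\inf f\le\Delta\}.$$

Its members are $L$-Lipschitz, and $S=L\mathbb B_*$ gives the full Lipschitz class. **Throughout, $\varepsilon>0$ and $0<\delta<\Delta/L$.**

*Local Oracle.* We use the oracle of [16]. A query at $x$ returns the germ of $f$ at $x$, that is, $f$ up to agreement on an unspecified neighborhood of $x$. The germ determines $f(x)$, $\partial f(x)$, and all derivatives that exist at $x$.

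*Algorithm Class.* An algorithm in $\mathcal A_{\rm det}$ knows the norm and $S,\Delta,\varepsilon,\delta$. It starts at $x^{(1)}=0$, and each later query is a function of the preceding answers. On transcripts that come from no admissible $f$, this function may be arbitrary. Let $Q(S,\varepsilon)$ be the least $T$ such that some $A\in\mathcal A_{\rm det}$ has an $(\varepsilon,\delta)$-GAS point among its first $T$ queries for every $f\in\mathcal F(S,\Delta)$. We suppress $\delta$ and $\Delta$ in this notation. An output that was never queried can be counted as one more query.

*Geometric Quantities.* Our bounds involve two numbers attached to $S$.

**Definition 3 (Halfspace number)** An *$\varepsilon$-cap* of $S$ is a set

$$S_\varepsilon(w):=\{s\in S:\langle s,w\rangle>\varepsilon\},\qquad w\in\mathbb B.$$

A vector $z$ *captures* a set $K$ if $\langle s,z\rangle>0$ for all $s\in K$. For $g\in S$, let $M_g(S,\varepsilon)$ be the least size of a set $Z\subseteq\mathbb R^d$ such that every $\varepsilon$-cap containing $g$ is captured by a member of $Z$. Put $M(S,\varepsilon):=\max_{g\in S}M_g(S,\varepsilon)$.

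This number is finite, because any $(\varepsilon/L)$-net of $\mathbb B$ can serve as $Z$.

**Definition 4 (Packing number)** For symmetric $S$, define the seminorm $|z|_S:=\max_{s\in S}\langle s,z\rangle$. Let $N(S,r)$ be the largest size of a subset of $\mathbb B$ that is $r$-separated in $|\cdot|_S$.

By Fact 1(b) and (c), for symmetric $S$ every $f\in\mathcal F(S,\Delta)$ satisfies

$$|f(x)-f(y)|\le|x-y|_S\le L\|x-y\|. \tag{4}$$

## 3 Deterministic Complexity under Prescribed Gradients

### 3.1 Main Results

We begin with the general hardness result.

**Theorem 1 (Arbitrary gradient sets)** *For every norm and every gradient set $S$,*

$$Q(S,\varepsilon)\ge\sqrt{2M(S,\varepsilon)}.$$

*More precisely, if $\binom T2<M(S,\varepsilon)$, then for every $A\in\mathcal A_{\rm det}$ there is a piecewise linear $f\in\mathcal F(S,\Delta)$ for which none of the first $T$ queries of $A$ is $(\varepsilon,\delta)$-GAS.*

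The halfspace number also bounds the complexity from above.

**Proposition 1 (Converses)**

(a) *If $S$ is symmetric, then*

$$Q(S,\varepsilon)\le\Big(1+\frac{2(d+1)\Delta}{\varepsilon\delta}\Big)\Big(1+M\Big(S,\frac{\varepsilon}{2d}\Big)\Big).$$

(b) *If $S$ is convex, $\rho\mathbb B_*\subseteq S$ with $\rho>0$, and $0<\eta<\varepsilon$, then*

$$Q(S,\varepsilon)\le\Big(1+\frac{(\rho+\varepsilon)\Delta}{\rho\eta\delta}\Big)\big(1+M(S,\varepsilon-\eta)\big).$$

Thus a family of symmetric gradient sets has deterministic complexity polynomial in $d$, $L/\varepsilon$ and $\Delta/(L\delta)$ if and only if its halfspace numbers are polynomially bounded in $d$ and $L/\varepsilon$. For each such family, this turns the question of [8] into a geometric one.

For dimension-free complexity there is a simpler criterion.

**Theorem 2 (Dichotomy)** *Let $\mathcal S$ be a family of symmetric gradient sets in Euclidean spaces of arbitrary dimensions. Suppose all their elements have norm at most $L$, and fix $0<\delta<\Delta/L$. Define*

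$$\chi:=\inf\{r>0:\ \text{for some }m,\text{ every }S\in\mathcal S\text{ is covered by }m\text{ balls of radius }r\}.$$

(a) *If $\varepsilon>\chi$, then $\sup_{S\in\mathcal S}Q(S,\varepsilon)<\infty$.*

(b) *If $\varepsilon<\chi/\sqrt3$, then $\sup_{S\in\mathcal S}Q(S,\varepsilon)=\infty$. This remains true if the objective is promised to be piecewise linear with at most three distinct nonzero slopes.*

*In particular, dimension-free deterministic algorithms exist for all $\varepsilon>0$ if and only if $\chi=0$, that is, if and only if $\mathcal S$ is uniformly totally bounded.*

**Remark 1** Symmetry cannot be dropped from part (b). Let $S$ be the nonnegative part of the Euclidean unit ball, so that every $f\in\mathcal F(S,\Delta)$ is nondecreasing in each coordinate. If $w$ is a witness at $x$, then (3) gives

$$f(x-\delta\mathbf 1)\le f(x-\delta w)\le f(x)-\varepsilon\delta,$$

where $\mathbf 1$ is the all-ones vector. Querying $0,-\delta\mathbf 1,-2\delta\mathbf 1,\dots$ therefore shows $Q(S,\varepsilon)\le1+\Delta/(\varepsilon\delta)$ in every dimension.

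The bounds in Theorem 1 and Proposition 1 differ by a square. For symmetric convex sets, the square root is attained after a constant change in accuracy.

**Theorem 3 (Square-root law)** *For every norm, every symmetric convex gradient set $S$, and every $\varepsilon<L/2$,*

$$\sqrt{\frac{\varepsilon}{2L}\,N(S,6\varepsilon)}\ \le\ Q(S,\varepsilon)\ \le\ \frac{75\Delta}{\varepsilon\delta}\sqrt{N\Big(S,\frac{\varepsilon}{24}\Big)}\ \log_2N\Big(S,\frac{\varepsilon}{24}\Big).$$

*The upper bound does not require convexity. Its algorithm uses only function values and stops with an $(\varepsilon,\delta)$-GAS point.*

**Remark 2** For the Euclidean norm and a symmetric convex body $S$, the duality theorem of Artstein, Milman and Szarek [1] identifies $\log N(S,r)$ with the logarithm of the number of balls of radius $r$ needed to cover $S$, up to universal constant factors in $r$ and in the logarithm. Theorem 3 then expresses the complexity through the metric entropy of the gradient set. Our proofs do not use this duality.

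We now specialize to the examples of Section 1.1.

**Corollary 1 (Every normed space)** *For every norm on $\mathbb R^d$, $d\ge2$, and every $\varepsilon<L/2$,*

$$\frac1{\sqrt{2d}}\Big(\frac{L-\varepsilon}{\varepsilon}\Big)^{(d-1)/2}\le Q(L\mathbb B_*,\varepsilon)\le\frac{75\,d\,\Delta}{\varepsilon\delta}\Big(\frac{49L}{\varepsilon}\Big)^{d/2}\log_2\frac{49L}{\varepsilon}.$$

**Corollary 2 ($\ell_p$-bounded gradients)** *Let the norm be Euclidean, let $S$ be the unit $\ell_p$ ball with $1\le p<2$, and put $\alpha:=2p/(2-p)$. There are $c,c'>0$, depending only on $p$, such that for fixed $\varepsilon\le1/12$ and $\delta<\Delta$, and all sufficiently large $d$,*

$$d^{\,c\,\varepsilon^{-\alpha}}\le Q(S,\varepsilon)\le d^{\,c'\varepsilon^{-\alpha}}.$$

**Corollary 3 (Signed coordinate gradients)** *Let $S=\{0,\pm e_1,\dots,\pm e_d\}$ and $\varepsilon<1$. Let $k$ be the largest integer with $k\le d$ and $k<\varepsilon^{-2}$. For the Euclidean norm,*

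$$2^{k/2}\le Q(S,\varepsilon)\le\big(1+\sqrt d\,\Delta/\delta\big)\big(2+2^kk\ln(2d)\big).$$

*For the $\ell_\infty$ norm, $Q(S,\varepsilon)\ge2^{d/2}$.*

### 3.2 Discussion

*On Lower Bounds.* The setting of [16, 10, 5] is the Euclidean case of Corollary 1, where our bound exceeds (1) by a factor of at least $2^{(d-2)/2}/\sqrt{2d}$. The main gain, however, is that hardness persists in much smaller classes. By Corollary 3, no deterministic algorithm is polynomial in $d$ and $1/\varepsilon$ even when every nonconstant piece of $f$ has the form $\pm x_i+c$.

The constant-valued resisting oracles of earlier work cannot prove this. Let $S=\{0,\pm e_1,\dots,\pm e_d\}$, and suppose the oracle reports an affine germ with value $0$ and slope $e_1$ at both $0$ and $-\delta e_1$. Then $f(-te_1)<f(-\delta e_1)$ for small $t>0$. By Fact 1(c), some subgradient on the segment between the two queries has a negative first coordinate. Fact 1(b) then gives $-e_1\in\partial_\delta f(0)$. Since also $e_1\in\partial_\delta f(0)$, the origin is $(0,\delta)$-GAS.

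*On Upper Bounds.* The dimension-free results of [11, 8, 9] restrict how the gradient varies from point to point. Theorem 2(a) restricts only its range. For the full Lipschitz class, Corollary 1 reduces the exponent of $L/\varepsilon$ in the cost of one descent step from $d$, as in [5], to $d/2$.

The family of all Euclidean balls of radius $L$ has $\chi=L$. The coarse-accuracy algorithm of [5] therefore shows that the constant $1/\sqrt3$ in Theorem 2(b) cannot be replaced by one larger than $1/\sqrt2$.

## 4 Proofs

### 4.1 The Construction

#### 4.1.1 A Monotone Resisting Oracle

Fix $g\in S$, $A\in\mathcal A_{\rm det}$ and $T\ge1$. Put

$$\kappa:=\Delta-L\delta>0,\qquad\psi(t):=\kappa\tanh(t/\kappa).$$

The function $\psi$ is strictly increasing and $1$-Lipschitz, with $\psi(0)=0$ and $\psi>-\kappa$. We answer the query $x^{(i)}$ with the germ of

$$\ell_i(x):=y_i+\langle g,x-x^{(i)}\rangle,\qquad y_i:=\psi(\langle g,x^{(i)}\rangle).$$

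This determines $x^{(1)},\dots,x^{(T)}$. Define

$$Z_A:=\{x^{(i)}-x^{(j)}:\ i,j\in[T],\ y_i>y_j\}.$$

Each unordered pair contributes at most one vector, so $\#Z_A\le\binom T2$.

#### 4.1.2 Interpolation with Prescribed Slopes

**Lemma 1** *Suppose $g\in K\subseteq S$ and no member of $Z_A$ captures $K$. Then there is a minimum of maxima $h$ of finitely many affine functions with slopes in $K$ such that $h=\ell_j$ near $x^{(j)}$ for every $j\in[T]$.*

*Proof* Whenever $y_i>y_j$, the hypothesis provides $s_{ij}\in K$ with $\langle s_{ij},x^{(i)}-x^{(j)}\rangle\le0$. Define

$$h_i(x):=\max\Big\{\ell_i(x),\ \max_{j:\,y_j<y_i}\Big[\frac{y_i+y_j}{2}+\langle s_{ij},x-x^{(i)}\rangle\Big]\Big\},\qquad h:=\min_{i\in[T]}h_i,$$

where an empty maximum is $-\infty$. At $x^{(i)}$, each bracketed term of $h_i$ is strictly smaller than $y_i=\ell_i(x^{(i)})$. Hence $h_i=\ell_i$ near $x^{(i)}$.

It remains to show that $h_i\ge\ell_j$ near $x^{(j)}$ for all $i$ and $j$. If $y_i>y_j$, then

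$$h_i(x^{(j)})\ge\frac{y_i+y_j}2+\langle s_{ij},x^{(j)}-x^{(i)}\rangle>y_j=\ell_j(x^{(j)}),$$

and the claim follows by continuity.

If $y_i\le y_j$, then $\langle g,x^{(i)}\rangle\le\langle g,x^{(j)}\rangle$, because $\psi$ is strictly increasing. Since $\psi$ is $1$-Lipschitz,

$$\ell_i-\ell_j\equiv\langle g,x^{(j)}-x^{(i)}\rangle-(y_j-y_i)\ge0.$$

So in this case $h_i\ge\ell_i\ge\ell_j$ everywhere. □

#### 4.1.3 Excluding Approximate Stationarity

**Lemma 2** *In the setting of Lemma 1, suppose also that $K\subseteq S_\varepsilon(w)$ for some $w\in\mathbb B$. Then $f:=\max\{h,-\Delta\}$ is a piecewise linear member of $\mathcal F(S,\Delta)$ with slopes in $K\cup\{0\}$, and none of the first $T$ queries of $A$ on $f$ is $(\varepsilon,\delta)$-GAS.*

*Proof* Let $K_0\subseteq K$ be the finite set of slopes used in $h$. Outside finitely many hyperplanes, $f$ agrees locally with one of its defining affine functions. Hence $\nabla f\in K_0\cup\{0\}\subseteq S$ almost everywhere. Also $f(0)=y_1=0$ and $f\ge-\Delta$, so $f\in\mathcal F(S,\Delta)$.

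The function $h$ is $L$-Lipschitz. On $\mathbb B_\delta(x^{(j)})$ it therefore satisfies

$$h\ge y_j-L\delta>-\kappa-L\delta=-\Delta.$$

Thus $f=h$ on an open set containing this ball. By Lemma 1 and induction on $j$, the queries of $A$ on $f$ are $x^{(1)},\dots,x^{(T)}$. By Fact 1(b), $\partial_\delta f(x^{(j)})\subseteq\operatorname{conv}K_0$. Consequently $w$ is a witness at every $x^{(j)}$. □

### 4.2 Hardness Results

#### 4.2.1 Arbitrary Gradient Sets

*Proof (of Theorem 1)* Choose $g$ with $M_g(S,\varepsilon)=M(S,\varepsilon)$. If $\binom T2<M(S,\varepsilon)$, then some $\varepsilon$-cap $K\ni g$ is captured by no member of $Z_A$. Lemma 2 gives the required function. Hence $Q:=Q(S,\varepsilon)$ satisfies $Q^2/2\ge\binom Q2\ge M(S,\varepsilon)$. □

#### 4.2.2 Families That Are Not Totally Bounded

**Lemma 3** *In the setting of Theorem 2, let $\varepsilon<\chi/\sqrt3$. For all sufficiently large $m$, there are $S\in\mathcal S$ and $s_0,\dots,s_m\in S$ such that $\{s_0,s_i,-s_j\}$ lies in an $\varepsilon$-cap of $S$ for all distinct $i,j\in[m]$.*

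*Proof* Choose $r$ with $\sqrt3\,\varepsilon<r<\chi$, and $\tau>0$ with $r^2/3-5\tau>\varepsilon^2$. Let $m\ge2L^2/\tau$.

We claim that for every $n$, some $S\in\mathcal S$ contains a sequence of $n$ vectors, each at distance greater than $r$ from the span of its predecessors. If not, a maximal such sequence shows that every $S\in\mathcal S$ lies within distance $r$ of a subspace $V$ of dimension less than $n$. The orthogonal projection of $S$ onto $V$ lies in $L\mathbb B\cap V$. So for every $\zeta>0$, each $S$ is covered by at most $(1+2L/\zeta)^n$ balls of radius $r+\zeta$. This gives $\chi\le r$, a contradiction.

The distance property passes to subsequences. Partition $[-L^2,L^2]$ into finitely many intervals of length at most $\tau$. Color each vector by the interval containing its squared norm, and each pair by the interval containing its inner product. For large $n$, the pigeonhole principle and Ramsey's theorem give a subsequence $s_0,\dots,s_m$ and numbers $\beta,\gamma\in[-L^2,L^2]$ with

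$$\big|\|s_i\|^2-\gamma\big|\le\tau,\qquad|\langle s_i,s_j\rangle-\beta|\le\tau\quad(i\ne j).$$

For all real $\lambda_0,\dots,\lambda_m$, it follows that

$$\Big|\ \Big\|\sum_i\lambda_is_i\Big\|^2-(\gamma-\beta)\sum_i\lambda_i^2-\beta\Big(\sum_i\lambda_i\Big)^2\Big|\le\tau\Big(\sum_i|\lambda_i|\Big)^2. \tag{5}$$

Let $\bar s:=\frac1m\sum_{i<m}s_i$. Since $|\gamma-\beta|/m\le\tau$, inequality (5) gives

$$0\le\|\bar s\|^2\le\beta+2\tau,\qquad r^2<\|s_m-\bar s\|^2\le\gamma-\beta+5\tau.$$

A point of $\operatorname{conv}\{s_0,s_i,-s_j\}$ has coefficients with $\sum_l|\lambda_l|=1$ and $\sum_l\lambda_l^2\ge1/3$. By (5), its squared norm is at least

$$\frac{r^2-5\tau}3-2\tau-\tau\ \ge\ \frac{r^2}3-5\tau\ >\ \varepsilon^2.$$

Since $-s_j\in S$, formula (2) provides the required cap. □

*Proof (of Theorem 2(b))* Fix $T$, and apply Lemma 3 with $m>2^{\binom T2}$. Given $A\in\mathcal A_{\rm det}$, run the construction of Section 4.1 with $g=s_0$. There are at most $2^{\binom T2}$ subsets of $Z_A$, so two distinct indices $i,j\in[m]$ satisfy

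$$\{z\in Z_A:\langle s_i,z\rangle>0\}=\{z\in Z_A:\langle s_j,z\rangle>0\}.$$

No member of $Z_A$ then captures $K:=\{s_0,s_i,-s_j\}$. Lemma 2 gives a function with slopes in $K\cup\{0\}$ on which the first $T$ queries of $A$ fail. Since $T$ was arbitrary, the claim follows. □

#### 4.2.3 Convex Gradient Sets

**Lemma 4** *Let $S$ be convex. Suppose $z$ captures $S_\varepsilon(w)$ and $\langle s',z\rangle<0$ for some $s'\in S$. Then there is $t\ge0$ such that $\langle s,w-tz\rangle\le\varepsilon$ for all $s\in S$.*

*Proof* The convex program $\max\{\langle s,w\rangle:s\in S,\ \langle s,z\rangle\le0\}$ has value at most $\varepsilon$, and $s'$ satisfies its inequality strictly. By Lagrangian duality under Slater's condition [13, Theorem 28.2], its value equals $\max_{s\in S}\langle s,w-tz\rangle$ for some $t\ge0$. □

*Proof (of the lower bound in Theorem 3)* Choose $g\in S$ and $u\in\mathbb B$ with $\langle g,u\rangle=L$. Take a subset of $\mathbb B$ with $N(S,6\varepsilon)$ points that is $6\varepsilon$-separated in $|\cdot|_S$. After negating it if necessary, at least half of its points $v$ satisfy $\langle g,v\rangle\ge0$.

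For these points put $w_v:=(u+v)/2\in\mathbb B$. The vectors $w_v$ are $3\varepsilon$-separated in $|\cdot|_S$, and

$$\varepsilon<L/2\le\langle g,w_v\rangle\le|w_v|_S\le L.$$

In particular, every cap $S_\varepsilon(w_v)$ contains $g$.

Fix $z$, and consider the points $v$ for which $z$ captures $S_\varepsilon(w_v)$. For each of them, Lemma 4 with $s'=-g$ gives $t_v\ge0$ with $|w_v-t_vz|_S\le\varepsilon$. The numbers $t_v|z|_S$ lie in $[L/2-\varepsilon,\,L+\varepsilon]$, and any two of them differ by more than $\varepsilon$. So there are at most $L/(2\varepsilon)+3\le2L/\varepsilon$ such points. It follows that

$$M_g(S,\varepsilon)\ge\frac{\varepsilon}{4L}N(S,6\varepsilon),$$

and Theorem 1 completes the proof. □

### 4.3 Algorithms

#### 4.3.1 Polling with a Margin

The following lemma adapts to caps the familiar search over a net of directions (cf. [5]).

**Lemma 5** *Let $\mu>0$. Suppose that for each $g\in S$ there is a set $Z_g\subseteq\mathbb B$ with $\#Z_g\le m$ and the following property: for every $\varepsilon$-cap $K\ni g$, some $z\in Z_g$ satisfies $\langle s,z\rangle\ge\mu$ for all $s\in K$. Then*

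$$Q(S,\varepsilon)\le\Big(1+\frac\Delta{\mu\delta}\Big)(1+m).$$

*Proof* Start at $x=0$. In each round, query $x$ and select $g\in S\cap\partial f(x)$ by a fixed rule. Such a $g$ exists by Fact 1. Then query $x-\delta z$ for all $z\in Z_g$. Move to one of these points if its value is at most $f(x)-\mu\delta$, and stop otherwise. There are at most $\Delta/(\mu\delta)$ moves.

Suppose $x$ has a witness $w$. For every $y\in\mathbb B_\delta(x)$, we have $S\cap\partial f(y)\subseteq S_\varepsilon(w)$. In particular, $g\in S_\varepsilon(w)$. Let $z\in Z_g$ be the vector provided for this cap. By Fact 1(b), $\langle s,z\rangle\ge\mu$ for all $s\in\partial f(y)$ and all $y\in\mathbb B_\delta(x)$. Fact 1(c) gives $f(x-\delta z)\le f(x)-\mu\delta$. The algorithm therefore stops only at an $(\varepsilon,\delta)$-GAS point. □

*Proof (of Theorem 2(a))* Choose $r\in(\chi,\varepsilon)$ and $m$ such that every $S\in\mathcal S$ is covered by $m$ balls of radius $r$. Given $S$, let $V$ be the span of the centers and $P$ the orthogonal projection onto $V$. Put $\mu:=(\varepsilon-r)/2$. For $w\in\mathbb B$ and $s\in S_\varepsilon(w)$,

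$$\langle s,Pw\rangle=\langle s,w\rangle-\langle s-Ps,w\rangle>\varepsilon-r=2\mu.$$

Hence Lemma 5 applies with every $Z_g$ equal to a $(\mu/L)$-net of $\mathbb B\cap V$. The net can be chosen with at most $(1+2L/\mu)^m$ points, a bound independent of $S$. □

*Proof (of Proposition 1)* (a) Put $\varepsilon':=\varepsilon/(2d)$. Fix $g\in S$ and a set $Z$ attaining $M_g(S,\varepsilon')$. For $z\in Z$, define

$$D_z:=\{v\in\mathbb B:\ \langle s,v\rangle\ge-\varepsilon'\ \text{ for all }s\in S\text{ with }\langle s,z\rangle\ge0\}.$$

This compact convex set contains a neighborhood of $0$. Let $c_z\in\mathbb B$ be its centroid. Minkowski's centroid inequality [2, §34] states that $c_z-(v-c_z)/d\in D_z$ for all $v\in D_z$.

Let $g\in S_\varepsilon(w)$. Some $z\in Z$ captures the larger cap $S_{\varepsilon'}(w)$. If $s\in S$ and $\langle s,z\rangle\ge0$, then $-s$ belongs to $S$ but not to this cap, so $\langle s,w\rangle\ge-\varepsilon'$. Thus $w\in D_z$.

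Every $s\in S_\varepsilon(w)$ has $\langle s,z\rangle>0$, and hence $\langle s,\,c_z-(w-c_z)/d\rangle\ge-\varepsilon'$. Rearranging gives

$$(d+1)\langle s,c_z\rangle\ge\langle s,w\rangle-d\varepsilon'>\varepsilon/2.$$

Apply Lemma 5 with $Z_g=\{c_z:z\in Z\}$ and $\mu=\varepsilon/(2(d+1))$.

(b) Fix $g\in S$ and a set $Z$ attaining $M_g(S,\varepsilon-\eta)$. We may take its members to be unit vectors. Let $g\in S_\varepsilon(w)$, and let $z\in Z$ capture $S_{\varepsilon-\eta}(w)$. Since $0$ is interior to $S$, Lemma 4 gives $t\ge0$ with $\langle s,w-tz\rangle\le\varepsilon-\eta$ on $S$.

Maximizing over $s\in\rho\mathbb B_*$ gives $\rho\|w-tz\|\le\varepsilon$, so $t\le1+\varepsilon/\rho$. For $s\in S_\varepsilon(w)$ we get $t\langle s,z\rangle>\eta$. Apply Lemma 5 with $Z_g=Z$ and $\mu=\rho\eta/(\rho+\varepsilon)$. □

#### 4.3.2 A Sieve with Square-Root Cost

In this subsection $S$ is symmetric and $\varepsilon<L/2$. Distances, nets and separation refer to $|\cdot|_S$. Put

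$$r:=\varepsilon/24,\qquad N:=N(S,r),\qquad n:=\lceil\sqrt N\,\rceil,\qquad k:=\lceil\log_2(L/r+2)\rceil.$$

The ball $\mathbb B$ contains a segment of length $2L$ in $|\cdot|_S$. Hence $N\ge2L/r>96$ and $k\le\log_2N+1$.

Fix an $r$-separated set $C\subseteq\mathbb B$ with $N$ points and a maximal $20r$-separated set $W_0\subseteq\mathbb B$. Then $C$ is an $r$-net of $\mathbb B$, $W_0$ is a $20r$-net of $\mathbb B$, and $\#W_0\le N$. For $a,v\in\mathbb B$, fix a point $\pi(a,v)\in C$ within distance $r$ of $(a+v)/2$.

Given $f\in\mathcal F(S,\Delta)$ and a point $x$, define for $0\le j\le k$

$$\delta_j:=2^{j-k}\delta,\qquad\phi_j(a):=\frac{f(x-\delta_ja)-f(x)}{\delta_j},\qquad\tau_j:=2^{-j}(L+2r)-2r.$$

Then $\tau_0=L$, $\tau_{j+1}=\tau_j/2-r$, and $\tau_k\le-r$. Call $a\in\mathbb B$ *$j$-low* if $\phi_j(a)\le\tau_j$. By (4), each $\phi_j$ is $1$-Lipschitz in $|\cdot|_S$, and every point of $\mathbb B$ is $0$-low. A $k$-low point $a$ satisfies

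$$f(x-\delta a)\le f(x)-r\delta. \tag{6}$$

**Lemma 6** *If $x$ is not $(\varepsilon,\delta)$-GAS, then there is $v^*\in W_0$ such that:*

- (i) *inequality (6) holds for $a=v^*$;*
- (ii) *if $j<k$ and $a$ is $j$-low, then $\pi(a,v^*)$ is $(j+1)$-low.*

*Proof* Let $w$ be a witness at $x$, and choose $v^*\in W_0$ with $|v^*-w|_S\le20r$. By (3) and (4),

$$f(x-\delta v^*)\le f(x)-24r\delta+20r\delta.$$

This proves (i).

For (ii), apply (3) with $y=x-\delta_ja$ and $t=\delta_j$. Both $y$ and $y-tw=x-\delta_{j+1}(a+w)/2$ lie in $\mathbb B_\delta(x)$. Hence

$$\phi_{j+1}\Big(\frac{a+w}2\Big)\le\frac{\phi_j(a)-\varepsilon}2\le\frac{\tau_j}2-12r.$$

The point $\pi(a,v^*)$ is within $r+10r$ of $(a+w)/2$. Therefore $\phi_{j+1}(\pi(a,v^*))\le\tau_j/2-r=\tau_{j+1}$. □

The following procedure discards candidates that violate (ii).

**Procedure** $\mathrm{Sieve}(x)$

1. Query $x$. Set $W:=W_0$, $j:=0$, and $A_1=\dots=A_k:=\emptyset$. If $\#W\ge2n$, let $A_0$ consist of any $n$ points of $W_0$.
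2. While $\#W\ge2n$, do the following. Call $c\in C$ *free* if $|c-b|_S>4r$ for all $b\in A_{j+1}$. Choose a free $c$ that maximizes the size of
$$W(c):=\{v\in W:\ \pi(a,v)=c\text{ for some }a\in A_j\},$$
and query $x-\delta_{j+1}c$.
   - (a) If $c$ is not $(j+1)$-low, remove $W(c)$ from $W$.
   - (b) If $c$ is $(j+1)$-low and $j+1=k$, return $x-\delta c$.
   - (c) Otherwise, add $c$ to $A_{j+1}$. If now $\#A_{j+1}=n$, increase $j$ by one.
3. Query $x-\delta v$ for every $v\in W$. If some $v$ satisfies (6), return $x-\delta v$. Otherwise, declare $x$ stationary.

All choices are made by fixed rules. At the start of each iteration of Step 2, the set $A_j$ consists of $n$ points that are $j$-low and $4r$-separated, and $\#A_{j+1}<n$.

**Lemma 7** *In each iteration of Step 2 a free point exists, and the chosen point satisfies $\#W(c)\ge\#W/(2\sqrt N)$.*

*Proof* Fix $a\in A_j$ and $b\in A_{j+1}$. If $|\pi(a,v)-b|_S\le4r$, then $(a+v)/2$ is within $5r$ of $b$. Two such vectors $v$ are within $20r$ of each other, so $W$ contains at most one.

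Hence fewer than $n^2\le n\,\#W/2$ pairs $(a,v)\in A_j\times W$ are mapped by $\pi$ to points that are not free. At least $n\,\#W/2$ pairs are therefore mapped to free points, and some free point receives at least

$$\frac{n\,\#W}{2N}\ge\frac{\#W}{2\sqrt N}$$

of them. These pairs have distinct second components. Indeed, $\pi(a,v)=\pi(a',v)$ implies $|a-a'|_S\le4r$, and hence $a=a'$. □

**Lemma 8** *$\mathrm{Sieve}(x)$ makes at most $3\sqrt N\log_2N$ queries. It either returns a point of value at most $f(x)-r\delta$, or correctly declares $x$ to be $(\varepsilon,\delta)$-GAS.*

*Proof* Every returned point has the stated value, by (6). Suppose $x$ is not $(\varepsilon,\delta)$-GAS. By Lemma 6(ii), Step 2(a) never removes $v^*$. By Lemma 6(i), Step 3 then returns a point whenever it is reached. Thus any declaration of stationarity is correct.

By Lemma 7, just before the $i$-th execution of Step 2(a),

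$$2\sqrt N\le\#W\le N\exp\Big(-\frac{i-1}{2\sqrt N}\Big).$$

Hence $i\le1+2\sqrt N\ln(\sqrt N/2)\le\sqrt N\ln N$. Steps 2(b) and 2(c) occur at most $kn$ times in total. Steps 1 and 3 together make at most $2n$ queries. Since $N>96$, the total number of queries is at most

$$n(\ln N+k+2)\le1.11\sqrt N\,(1.7\log_2N+3)\le3\sqrt N\log_2N.\qquad\square$$

*Proof (of the upper bound in Theorem 3)* Start at $0$, and apply the procedure to each returned point until it declares stationarity. By Lemma 8, it is called at most

$$1+\frac{\Delta}{r\delta}\le\frac{25\Delta}{\varepsilon\delta}$$

times, where we used $\Delta>L\delta>\varepsilon\delta$. The final point is $(\varepsilon,\delta)$-GAS and has been queried. Multiplying by the cost of one call gives the bound. □

### 4.4 The Examples

*Proof (of Corollary 1)* For $S=L\mathbb B_*$ we have $|\cdot|_S=L\|\cdot\|$, so

$$N(S,\varepsilon/24)\le(1+48L/\varepsilon)^d\le(49L/\varepsilon)^d.$$

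The upper bound follows from Theorem 3.

For the lower bound, put $\theta:=\varepsilon/L<1/2$, and normalize volume so that $\operatorname{vol}\mathbb B=1$. Choose $g\in S$ and $u\in\mathbb B$ with $\langle g,u\rangle=L$. The set $E:=\{w\in\mathbb B:\langle g,w\rangle>\varepsilon\}$ contains

$$\theta u+(1-\theta)\{v\in\mathbb B:\langle g,v\rangle>0\}.$$

Hence $\operatorname{vol}E\ge(1-\theta)^d/2$.

If a unit vector $z$ captures $S_\varepsilon(w)$ for some $w\in E$, then Lemma 4 gives $t\ge0$ with $\|w-tz\|\le\theta$. Thus $w\in\theta\mathbb B+[0,(1+\theta)z]$.

By Fubini's theorem, $t\mapsto\operatorname{vol}(\mathbb B+[0,tz])$ is affine for $t\ge0$. It equals $1$ at $t=0$. It is at most $(1+t/2)^d$, because the set lies in a ball of radius $1+t/2$. Its slope is therefore at most $d/2$. For $d\ge2$ this yields

$$\operatorname{vol}\big(\theta\mathbb B+[0,(1+\theta)z]\big)\le\theta^d\Big(1+\frac{d(1+\theta)}{2\theta}\Big)\le d\,\theta^{d-1}.$$

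Comparing volumes,

$$2M_g(S,\varepsilon)\ge\frac{(1-\theta)^d}{d\,\theta^{d-1}}\ge\frac1{2d}\Big(\frac{1-\theta}\theta\Big)^{d-1}.$$

Now apply Theorem 1. □

*Proof (of Corollary 2)* Here $L=1$ and $|\cdot|_S=\|\cdot\|_q$, where $1/p+1/q=1$ and $1/\alpha=1/2-1/q$. The packing estimates we need are classical [14]. We include short proofs.

Let $m$ be the largest integer with $2m<(6\varepsilon)^{-\alpha}$. Since $(6\varepsilon)^{-\alpha}\ge4$, we have $m\ge(6\varepsilon)^{-\alpha}/4$. Greedy selection gives at least

$$\binom d{2m}\Big/\Big(\binom{2m}m\binom dm\Big)=\Omega_m(d^m)$$

subsets of $[d]$ of size $2m$ with pairwise intersections smaller than $m$. Their indicator vectors, divided by $\sqrt{2m}$, lie in $\mathbb B$. Their pairwise $\ell_q$ distances are at least $(2m)^{-1/\alpha}>6\varepsilon$. Hence $N(S,6\varepsilon)=\Omega_m(d^m)$.

Next, let $r=\varepsilon/24$ and $k=\lceil(4/r)^\alpha\rceil$, and suppose $d\ge k$. Deleting the $k$ entries of largest magnitude from $w\in\mathbb B$ leaves a vector with $\ell_\infty$ norm at most $k^{-1/2}$ and $\ell_2$ norm at most $1$. Its $\ell_q$ norm is therefore at most $k^{-1/\alpha}\le r/4$.

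Taking a Euclidean $(r/4)$-net of the unit ball of each $k$-dimensional coordinate subspace, we cover $\mathbb B$ by at most $\binom dk(1+8/r)^k$ balls of $\ell_q$ radius $r/2$. Each contains at most one point of an $r$-separated set. Hence $N(S,r)\le(1+8/r)^kd^k$. Theorem 3 gives both bounds. □

*Proof (of Corollary 3)* For $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$, the Euclidean unit vector $w=k^{-1/2}\sum_{i\le k}\sigma_ie_i$ defines the $\varepsilon$-cap $\{\sigma_ie_i:i\le k\}$. These $2^{k-1}$ caps all contain $e_1$, and no vector captures two of them. Theorem 1 gives $Q(S,\varepsilon)\ge2^{k/2}$. For the $\ell_\infty$ norm, the same argument with $w=\sigma\in\{\pm1\}^d$ gives $2^{d/2}$.

For the Euclidean upper bound, note that each $\varepsilon$-cap has at most $k$ elements and contains no opposite pair. There are thus at most $(2d)^k$ nonempty caps, and a uniformly random vector in $\{\pm d^{-1/2}\}^d$ captures each with probability at least $2^{-k}$. By the union bound, some set of at most $\lceil2^kk\ln(2d)\rceil$ such vectors captures them all. Apply Lemma 5 with $\mu=d^{-1/2}$. □

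## 5 Concluding Remarks

Among symmetric gradient sets in Euclidean spaces, the obstruction found by Tian and So occurs exactly when uniform total boundedness fails. For symmetric convex sets under any norm, its size is measured by the square root of a packing number.

Some gaps remain. Theorem 2 does not decide the accuracies between $\chi/\sqrt3$ and $\chi$. Theorem 3 does not determine the constants inside the packing number or the optimal dependence on $\Delta/\delta$. Finally, our upper bounds count oracle calls only, and it would be useful to know for which gradient sets the sieve can be run in time comparable to its number of queries.
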